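# The Optimal Signature Length for Procrustes Matching at Small Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two clouds of $n$ Gaussian points in $\mathbb R^d$ are $\rho$-correlated after an unknown relabeling and an unknown rotation. Niu, Schramm and Xu recover the relabeling when $\rho^4$ exceeds Otter's constant. They give each point a signature, computed from its own cloud by counting trees, and then compare signatures. We ask how far this strategy can go when tree counts are replaced by arbitrary functions.

Our main result is an unconditional lower bound. As $\rho\to0$, signatures must have length at least $\min\{L,\sqrt n,\sqrt d\}^{1-o(1)}$, where
$$L=\exp\big(32e\,\rho^{-4}\log^3(1/\rho)\big).$$
This holds for bit strings under any similarity score, and for real vectors of unlimited precision under the inner product. We also construct signatures of length $L^{1+o(1)}$ from multigraph counts, which shows that the constant $32e$ is sharp. The lower bound comes from a general theorem that turns a count of low-degree invariants into a total variation bound, for any quasirandom symmetry group.

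## 1 Introduction

A common way to align two datasets is to describe each point by its position within its own dataset, and then to pair points with similar descriptions. We study how long these descriptions must be in the *Procrustes matching* model
$$X_i\overset{\text{i.i.d.}}{\sim}\mathcal N(0,I_d),\qquad Y_{\pi(i)}=\rho\,QX_i+\sqrt{1-\rho^2}\,Z_i,\qquad i\in[n].\tag{1}$$
Here $\pi$ is a uniform permutation, $Q$ is a Haar orthogonal matrix, and the $Z_i$ are independent standard Gaussian vectors. We observe the matrices $X,Y\in\mathbb R^{n\times d}$ with these rows and wish to find $\pi$.

The statistical limits are fairly well understood. The case $d=o(\log n)$ is treated in [WWXY22]. In high dimension, Niu, Schramm and Xu [NSX26] show that exact recovery is possible when $\rho^2\gtrsim\max\{\log n/d,\sqrt{\log n/n}\}$. Wang and Hu [WH26a, WH26b] give converses, and the sharp threshold for almost exact recovery when $d\asymp\sqrt{n\log n}$.

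The efficient algorithm of [NSX26] needs much more correlation. Following work on graph matching [BCL+19, MWXY23], it assigns each point a vector of $n^{O(1)}$ tree counts and thresholds inner products. It succeeds when $\rho^4>\alpha\approx0.338$, and its authors ask what richer families of graphs could achieve. For a spherical version of the model, Huang, Jiao, Li and Li [HJLL26] reach every constant $\rho$ by guessing seeds and counting seeded paths.

The published limitations are of two kinds. Low-degree bounds [Li25, NSX26, HJLL26], like those for random graphs [DDL23], concern the mean and variance of polynomials. Communication bounds [HLPS19] apply to arbitrary functions, but give only $\Omega(\rho^{-2})$ bits.

We show that the required length is exponential in $\rho^{-4}$. Put
$$N=\min\{n,d\},\qquad K_*=8e\,\rho^{-4}\log^2(1/\rho),\qquad L=\rho^{-4K_*}.$$
Signature schemes are defined in Section 2.1. They are subject to no algebraic or computational restriction.

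**Theorem 1.1.** *Fix $\varepsilon\in(0,1)$, and let $N\to\infty$ and $\rho\to0$.*

*(a) Every signature scheme of length at most $\min\{L,\sqrt N\}^{1-\varepsilon}$ matches only $o(n)$ points correctly in expectation.*

*(b) If $\rho^4\le1/\log\log n$ and $L\le N^{1-\varepsilon}$, then some scheme of length at most $L^{1+\varepsilon}$ recovers $\pi$ exactly with probability $1-o(1)$.*

*Both statements hold for binary and for real schemes.*

The optimal length is therefore $L^{1+o(1)}$ whenever $\rho^4\le1/\log\log n$ and $L\le\sqrt N$. For example, if $d\ge n$ and
$$\rho^4=\frac{e\,(\log\log n)^3}{2\gamma\log n},\qquad 0<\gamma\le\tfrac12,$$
then the optimal length is $n^{\gamma+o(1)}$. If $Q$ were known, the signs of $O(\rho^{-2}\log n)=\operatorname{polylog}(n)$ coordinates would suffice.

| | Signatures that succeed | Limitation proved |
|---|---|---|
| [NSX26] | Tree counts, length $n^{O(1)}$, for $\rho^4>\alpha$ | Tree polynomials have bounded advantage for $\rho^4<\alpha$ |
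| [HJLL26] (spherical model) | Seeded path counts, for constant $\rho$ | Degree $o(\min\{\rho^{-2},d\})$ has vanishing advantage |
| This work | Multigraph counts, length $L^{1+\varepsilon}$ | All signatures of length $\min\{L,\sqrt N\}^{1-\varepsilon}$ fail |

*Table 1: Guarantees and limitations for matching by signatures.*

### 1.1 Key Challenges and New Ideas

The value of $L$ is easy to guess. The count of a graph with $K$ edges has correlation $\rho^{2K}$ across the two clouds, so about $\rho^{-4K}$ such counts are needed. That many graphs exist only once $K$ reaches $K_*$.

Linear algebra turns this into a signal-to-noise bound for scores of rank below $L$ (Proposition 2.6). Such a bound does not show that matching fails, because a score with large variance may still separate true pairs from false ones. It also loses an exponential for bit strings, since a score on $b$ bits can have rank $2^b$.

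We instead differentiate the joint law of the two signatures with respect to the correlation. The derivative is controlled by the overlap of their Fisher information matrices. Whatever a $b$-bit signature computes, its normalized matrix $J$ satisfies $0\preceq J\preceq I$ and $\operatorname{tr}J\le2b$. Trace bounds of this kind appear in [BHÖ20].

The main new step is to *run the low-degree calculation on $J$ rather than on the signature*. The high degrees of $J$ have total weight at most $2b$, and the noise damps them. Each low-degree coefficient splits into two parts.

- If the two matrix indices lie in different connected components, the coefficient has low rank. The bound $J\preceq I$ controls it by a count of graphs.
- If they lie in the same component, symmetry makes its singular values about $\sqrt N$ times smaller than its norm. The trace bound then gives a contribution of about $b^2/N$.

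The second step uses the eigenvalue multiplicity argument of Sarnak–Xue and Gowers [SX91, Gow08]. It also bounds a matrix polynomial through its flattenings, as in [HP93]. For nearly orthogonal graph bases of invariant polynomials, see [KMW24].

### 1.2 Notation and Organization

We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor, and call the indices of a tensor its *legs*. Jointly Gaussian standard vectors $W,W'$ are *$t$-correlated* if $\mathbb E[WW'^\top]=tI$. Multigraphs may have loops.

Section 2 states the results. Section 3 proves that short signatures are nearly independent, assuming an estimate on Hermite coefficients that Sections 4 and 5 establish. Section 6 deduces Theorem 1.1(a), and Section 7 proves Theorem 1.1(b). Section 8 enumerates multigraphs and treats longer signatures.

## 2 Main Results

### 2.1 Signature Schemes

**Definition 2.1.** A *signature scheme of length $b$* consists of measurable maps $f(X,i)$ and $f'(Y,j)$, together with a score.

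- In a *binary* scheme, the maps take values in $\{0,1\}^b$, and $\mathrm{score}_{ij}$ is any fixed function of the two values.
- In a *real* scheme, they take values in $\mathbb R^b$, and $\mathrm{score}_{ij}=\langle f(X,i),f'(Y,j)\rangle$.

The output is either the *nearest-neighbor* map $i\mapsto\arg\max_j\mathrm{score}_{ij}$ or the *linear assignment* $\arg\max_\sigma\sum_i\mathrm{score}_{i\sigma(i)}$. Ties are broken by independent uniform secondary scores.

Algorithm 1 of [NSX26], with any graph family $\mathcal G$, uses real signatures of length $|\mathcal G|$. Every point that its threshold rule matches correctly is also matched correctly by nearest neighbors. Randomized schemes, including color coding, are covered by conditioning on their randomness.

### 2.2 The Supply of Multigraphs

Let $\mathsf m_K$ count unlabeled multigraphs with $K$ edges and no isolated vertices, and let $\mathsf c_K$ count the connected ones. For simple graphs, the following growth rate goes back to Lupanov [Lup59].

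**Lemma 2.2.** *Both $\mathsf c_K^{1/K}$ and $\mathsf m_K^{1/K}$ equal $(1+o(1))\,2K/(e\log^2K)$ as $K\to\infty$.*

Fix $\lambda>0$ and let $\rho\to0$. Since $\log K_*=(4+o(1))\log(1/\rho)$, the lemma gives
$$\rho^4\mathsf c_K^{1/K}\to\lambda\qquad\text{when }K=(\lambda+o(1))K_*.\tag{2}$$
If $r=(1+\theta)\rho$ for a fixed $\theta\ge0$ with $\lambda(1+\theta)^4<1$, it also gives
$$\sum_{1\le K\le\lambda K_*}(2K+1)^C\,\mathsf m_K\,r^{4K}\to0\qquad\text{for every fixed }C.\tag{3}$$
Indeed, $r^4\mathsf m_K^{1/K}$ eventually stays below a constant less than one on this range, and each term tends to zero.

### 2.3 Lower Bounds

Matching fails because the signatures of true partners are nearly independent. For a pair $(U,V)$, let $\mathrm{dep}(U,V)$ be the total variation distance between its law and the product of its marginals.

**Theorem 2.3.** *Fix $s\ge0$ and $\varepsilon\in(0,1)$, and let $N\to\infty$ and $\rho\to0$. Let $i_1,\dots,i_s$ be uniformly random distinct indices. Let $U$ be a $b$-bit function of $(X,i_1,\dots,i_s)$, and let $V$ be a $b$-bit function of $(Y,\pi(i_1),\dots,\pi(i_s))$. If $b\le\min\{L,\sqrt N\}^{1-\varepsilon}$, then $\mathrm{dep}(U,V)\to0$.*

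The case $s=0$ says that separate summaries of this size cannot even detect the correlation.

We derive this from a statement about general symmetries. A compact group is *$D$-quasirandom* if each of its nontrivial irreducible complex representations has dimension at least $D$. A randomized map is *invariant* if its output law is constant on orbits.

**Theorem 2.4.** *Let a $D$-quasirandom group $G$ act orthogonally on a Euclidean space $E$, and put $a_i=\dim(E\otimes\mathrm{Sym}^iE)^G$. Obtain $U$ and $V$ by applying invariant $b$-bit maps, with independent randomness, to two $\rho$-correlated vectors in $E$. Let $k\ge1$, let $p\ge4$ be even, and suppose that $0<\rho<r\le1/(4ep)$ and $2b\cdot256^k\le D$. Then*
$$\mathrm{dep}(U,V)^2\le32\Big(\frac{\rho r}{r-\rho}\Big)^2\Big[\sum_{i<k}a_ir^{2i}+b\,r^{2k}+\frac{b^2}{D^{1-2/p}}\Big].\tag{4}$$

### 2.4 Performance Guarantees

**Proposition 2.5.** *Fix $\varepsilon\in(0,1)$ and let $n\to\infty$. Suppose that $2\le K=o(\log N)$ and*
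$$\rho^{-4K}\log^3n\le m\le\min\{\mathsf c_{K-1},\,N^{1-\varepsilon}\}.$$
*Then there are a real scheme of length $m$ and a binary scheme of length $O(m\log n)$ that recover $\pi$ exactly with probability $1-o(1)$.*

This also applies at any constant $\rho>0$. Take the least $K$ with $\mathsf c_{K-1}\rho^{4K}\ge2\log^3n$, so that $K=o(\log\log n)$. We obtain seedless real signatures of length $(\log n)^{3+o(1)}$ whenever $d\ge\log^4n$. We make no claim about their running time.

### 2.5 Longer Signatures and Remaining Gaps

When $L$ exceeds $\sqrt N$, we do not determine the optimal length. In that range we can still rule out success by separation of mean and variance. Let $\mathbb E_0$ and $\mathrm{Var}_0$ refer to model (1) with correlation zero.

**Proposition 2.6.** *Fix $\varepsilon\in(0,1)$ and let $\rho\to0$, with $n,d$ arbitrary. Consider a real scheme with square-integrable signatures and length $b\le L^{1-\varepsilon}$. For uniform $i$, the score $h=\mathrm{score}_{i\pi(i)}$ satisfies $|\mathbb Eh-\mathbb E_0h|\le o(1)\sqrt{\mathrm{Var}_0h}$.*

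In particular, this covers every polynomial length when $\rho^4\ll(\log\log n)^3/\log n$.

None of these results bounds running time. They do not cover algorithms that pass information between the clouds, for example by guessing seeds or refining a partial matching.

## 3 Near Independence of Signatures

### 3.1 Hermite Tensors

For $w\in E$, let $h_j(w)=j!^{-1/2}\,\mathbb E(w+\sqrt{-1}\,\xi)^{\otimes j}$, where $\xi$ is standard Gaussian. If the last $j$ legs of a tensor $T$ lie in $E$, let $T[w]$ be their contraction with $h_j(w)$. We call them the *Hermite legs*. We use three standard facts [Jan97, Chapters 3–4].

**(H1) Expansion.** We have $\mathbb E\|T[W]\|^2\le\|T\|^2$, with equality if $T$ is symmetric in its Hermite legs. For square-integrable $\phi$, put $\phi_j=\mathbb E[\phi(W)\otimes h_j(W)]$. Then $\mathbb E\langle\phi(W),\psi(W')\rangle=\sum_jt^j\langle\phi_j,\psi_j\rangle$ for $t$-correlated $W,W'$.

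**(H2) Moments.** Let $W_1,\dots,W_p$ be jointly Gaussian, with $W_l,W_{l'}$ being $t_{ll'}$-correlated. Then $\mathbb E[h_j(W_1)\otimes\dots\otimes h_j(W_p)]$ is a weighted sum of contractions. There is one term for each pairing of the $jp$ legs that joins no factor to itself. Its weight is $j!^{-p/2}$ times the product of the correlations along its pairs. The total absolute weight is thus at most $(jp)^{jp/2}j!^{-p/2}\le(ep)^{jp/2}$.

**(H3) Products.** Let $x\in E\otimes\mathrm{Sym}^iE$ and $y\in E\otimes\mathrm{Sym}^{j-i}E$. Write $x\otimes_ly$ for their contraction along $l$ Hermite legs. Then
$$x[w]\,y[w]^\top=\sum_{l=0}^{\min\{i,j-i\}}\omega_l\,(x\otimes_ly)[w],\qquad\omega_l^2=\binom il\binom{j-i}l\binom{j-2l}{i-l}\le4^j.$$

The key estimate is the following. It is proved in Section 5.

**Proposition 3.1.** *Let $G,E,D,a_i,p$ be as in Theorem 2.4. Let $J:E\to E\otimes E$ satisfy $J(gw)=gJ(w)g^\top$, $0\preceq J(w)\preceq I$ and $\operatorname{tr}J(w)\le\beta$, where $\beta\ge1$. If $16^{j+1}\beta\le D$, then*
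$$\|J_j\|^2\le16\sum_{i\le j/2}a_i+\frac{2(2ep)^j\beta^2}{D^{1-2/p}}.$$

### 3.2 Proof of Theorem 2.4

Put $\eta^2=\rho/r$. For $t\in[0,r]$, let $W,W'$ be $t$-correlated, and apply the two maps to
$$\eta W+\sqrt{1-\eta^2}\,\xi\qquad\text{and}\qquad\eta W'+\sqrt{1-\eta^2}\,\xi',$$
where $\xi,\xi'$ are fresh standard Gaussians. Call the resulting law $\mathbb P_t$. The outputs $(U,V)$ have their true law under $\mathbb P_r$ and the product law under $\mathbb P_0$.

**The information matrix.** Discard outputs of probability zero, and define
$$q_u(w)=\mathbb P(U=u\mid W=w),\qquad\Delta_u(w)=\mathbb E[\xi\mid W=w,U=u],\qquad J=\sum_uq_u\Delta_u\Delta_u^\top.$$
Define $q'_v,\Delta'_v,J'$ from $V$ in the same way.

Invariance gives $J(gw)=gJ(w)g^\top$, and conditional Jensen gives $0\preceq J\preceq I$. Jensen also gives $q_ue^{\langle z,\Delta_u\rangle}\le e^{\|z\|^2/2}$ for every $z$. Taking $z=\Delta_u$ yields $\|\Delta_u\|^2\le2\log(1/q_u)$. Hence $\operatorname{tr}J\le2b$, and
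$$\sum_j\|J_j\|^2=\mathbb E\operatorname{tr}J^2\le2b.\tag{5}$$

**Interpolation.** The functions $q_u$ are smooth with bounded derivatives. Gaussian integration by parts gives $\nabla q_u=\kappa q_u\Delta_u$, where $\kappa^2=\eta^2/(1-\eta^2)=\rho/(r-\rho)$. For any set $\mathcal A$ of output pairs, the Gaussian interpolation formula gives
$$\frac{\mathrm d}{\mathrm dt}\mathbb P_t(\mathcal A)=\sum_{(u,v)\in\mathcal A}\mathbb E\langle\nabla q_u(W),\nabla q'_v(W')\rangle=\kappa^2\,\mathbb E\big[\mathbf 1_{\mathcal A}\langle\Delta_U(W),\Delta'_V(W')\rangle\big].$$
The outputs are independent given $(W,W')$. By (H1),
$$\mathbb E\langle\Delta_U(W),\Delta'_V(W')\rangle^2=\mathbb E\langle J(W),J'(W')\rangle\le\sum_jr^j\|J_j\|\|J'_j\|.$$
Use Proposition 3.1 with $\beta=2b$ for $j<2k$, and use (5) for $j\ge2k$. Since $2epr\le1/2$, the sum is at most
$$32\sum_{i<k}a_ir^{2i}+\frac{16b^2}{D^{1-2/p}}+2b\,r^{2k}.$$
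Cauchy–Schwarz and integration over $t\in[0,r]$ give (4). ∎

### 3.3 Proof of Theorem 2.3

**Symmetrization.** Let $X^0,Y^0$ be $\rho$-correlated in $E=\mathbb R^{n\times d}$. Apply independent uniform row permutations $\sigma,\sigma'$ and independent Haar rotations to them. The result has law (1) with $\pi=\sigma'\sigma^{-1}$. The indices $i_l=\sigma(l)$ are uniform and independent of $(X,Y,\pi)$.

Thus $U$ and $V$ are randomized functions of $X^0$ and $Y^0$. Both are invariant under $S_{n-s}\times O(d)$, where the first factor fixes rows $1,\dots,s$.

We use the subgroup $G=A_{n-s}\times SO(d)$. The least dimension of a nontrivial irreducible representation is $\ell-1$ for $A_\ell$ with $\ell\ge6$, and $d$ for $SO(d)$ with $d\ge5$. So we may take $D=\min\{n-s-1,d\}$.

**Invariant tensors.** Each leg of $E^{\otimes\ell}$ has a row index and a column index. A *diagram* consists of a perfect matching of the legs and a partition of the legs into blocks, some of which carry distinct labels from $[s]$. Its tensor is the indicator of the following conditions:

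- column indices agree on matched legs;
- row indices agree within each block;
- on a labeled block, the row index equals the label.

Diagram tensors span the invariants of $S_{n-s}\times O(d)$. For rows, this follows by inclusion–exclusion from the orbit indicators. For columns, it is the first fundamental theorem of invariant theory [Wey39]. When $\ell<D$, the group $G$ has the same invariants, because $A_{n-s}$ is $\ell$-transitive and no determinant fits on fewer than $d$ legs.

Reading blocks as vertices and matched pairs as edges turns a diagram into a multigraph. After all legs but one are symmetrized, its tensor depends only on this multigraph, its labels, and one marked half-edge. So in tensor orders below $D$,
$$a_{2K}=0,\qquad a_{2K-1}\le(2K+1)^{s+1}\mathsf m_K.\tag{6}$$

**Parameters.** We may assume $b\ge2$. Take $r=(1+\varepsilon/10)\rho$, a fixed even $p\ge4/\varepsilon$, and
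$$k=\Big\lceil\frac{\log b}{2\log(1/r)}\Big\rceil.$$
Then $k=o(\log N)$, so Theorem 2.4 and (6) apply. The prefactor in (4) is $O(r^2)$, and the last two terms in the bracket are $O(1)$.

The bound $b\le L^{1-\varepsilon}$ gives $k/2\le(1-\varepsilon/2)K_*$ eventually. Since $(1-\varepsilon/2)(1+\varepsilon/10)^4<1$, equations (6) and (3) give
$$r^2\sum_{i<k}a_ir^{2i}\le\sum_{1\le K\le k/2}(2K+1)^{s+1}\mathsf m_Kr^{4K}\to0.\qquad∎$$

**Remark.** The same proof treats Gaussian graph matching with edge correlation $\rho^2$. Take $E=\mathbb R^{\binom n2}$, $G=A_{n-s}$ and $r=(1+\varepsilon/10)\rho^2$. Counting orbits of edge tuples gives $a_{K-1}\le(2K+1)^{s+1}\mathsf m_K$. Theorems 2.3 and 1.1(a) follow for that model with the same $L$ and with $N=n$.

## 4 Connected Tensors

Let $G$ be $D$-quasirandom and put $\delta=D^{-1/2}$. We consider tensors on a finite set $\mathcal I$ of legs, each carrying an orthogonal representation of $G$.

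For $S\subseteq\mathcal I$, let $g_S$ be the action of $g$ on the legs in $S$. Let $\Pi_S=\int g_S\,\mathrm dg$, which is an orthogonal projection, and let $\mathrm{Inv}(S)$ be the space of invariant tensors on $S$. Write $\|T\|_S$ for the operator norm of $T$ viewed as a matrix whose rows are indexed by the legs in $S$. We always have $\|T\|_S\le\|T\|$.

**Definition 4.1.** A set $S$ *splits* $A$ if $\emptyset\ne S\cap A\ne A$. A tensor in $\mathrm{Inv}(A)$ is *connected* if it is killed by $\Pi_S$ for every $S\subset A$ that splits $A$. Let $\mathrm{Conn}(A)$ be the space of these tensors, and put
$$\mathcal C_A=\mathrm{Conn}(A)\otimes\mathrm{Inv}(\mathcal I\setminus A).$$
Let $P_A$ be the orthogonal projection onto $\mathcal C_A$.

**Lemma 4.2.** *If $T\in\mathcal C_A$ and $S$ splits $A$, then $\|\Pi_ST\|\le\delta\|T\|$ and $\|T\|_S\le\delta\|T\|$.*

*Proof.* Since $\gamma_AT=T$ for every $\gamma\in G$,
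$$\|\Pi_ST\|^2=\iint\big\langle T,\,(\gamma^{-1}g\gamma)_{S\cap A}\;g_{S\setminus A}\,T\big\rangle\,\mathrm d\gamma\,\mathrm dg.$$
Complexify, and write $T=\sum_\chi T_\chi$ according to the irreducible characters of the action on $S\cap A$. The trivial component vanishes by connectedness. By Schur's lemma, the average over $\gamma$ acts on $T_\chi$ as the scalar $\chi(g)/\chi(1)$. Since $\int|\chi|^2=1$,
$$\|\Pi_ST\|^2\le\sum_{\chi\ne1}\frac{\|T_\chi\|^2}{\chi(1)}\int|\chi(g)|\,\mathrm dg\le\frac{\|T\|^2}D.$$

For the second claim, view $T$ as a matrix. The top eigenspace of $TT^\top$ is a representation of $G$. If it contains an invariant unit vector $x$, then $\|T\|_S=\|T^\top\Pi_Sx\|\le\|\Pi_ST\|$. Otherwise its dimension is at least $D$, and $D\|T\|_S^2\le\|T\|^2$. ∎

The next lemma decomposes an invariant tensor according to the component that contains a given leg.

**Lemma 4.3.** *Fix a leg $1\in\mathcal I$ and suppose $2^{|\mathcal I|}\delta\le1$. Every $T\in\mathrm{Inv}(\mathcal I)$ satisfies $\|T\|^2\le2\sum_{A\ni1}\|P_AT\|^2$.*

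*Proof.* We have $\Pi_A\Pi_{\mathcal I}=\Pi_{\mathcal I}\Pi_A=\Pi_A\Pi_{\mathcal I\setminus A}$. The orthogonal complement of $\mathrm{Conn}(\mathcal I)$ in $\mathrm{Inv}(\mathcal I)$ is therefore
$$\sum_{1\in A\subsetneq\mathcal I}\mathrm{Inv}(A)\otimes\mathrm{Inv}(\mathcal I\setminus A).\tag{7}$$
Induction on $|\mathcal I|$ lets us write $T=\sum_{A\ni1}T_A$ with $T_A\in\mathcal C_A$.

Of two distinct sets containing $1$, one splits the other; say $A'$ splits $A$. Since $\Pi_{A'}T_{A'}=T_{A'}$, Lemma 4.2 gives $|\langle T_A,T_{A'}\rangle|\le\delta\|T_A\|\|T_{A'}\|$. There are $2^{|\mathcal I|-1}$ sets, so $\sum_A\|T_A\|^2\le2\|T\|^2$. Now apply Cauchy–Schwarz to $\|T\|^2=\sum_A\langle P_AT,T_A\rangle$. ∎

**Lemma 4.4.** *Pair all the legs of tensors $T_1,\dots,T_p$, joining no tensor to itself. Let $S_l$ be the set of legs of $T_l$ paired with earlier tensors. The full contraction has absolute value at most $\prod_l\|T_l\|_{S_l}$.*

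*Proof.* Contract the tensors in order. Step $l$ applies a matrix of norm $\|T_l\|_{S_l}$, tensored with an identity, to the current partial contraction. ∎

## 5 Hermite Coefficient Calculation

We prove Proposition 3.1. The tensor $J_j$ is invariant. It has two matrix legs, numbered $1$ and $2$, and is symmetric in its $j$ Hermite legs. The hypothesis implies $2^{j+2}\delta\le1$ and $4^j\sqrt\beta\,\delta\le1$. By Lemma 4.3, it suffices to bound $\|P_AJ_j\|$ for each $A\ni1$.

### 5.1 Both Matrix Legs in One Component

Suppose $2\in A$. Take a unit tensor $T\in\mathcal C_A$, and put $M=T[W]$. By (H2), $\mathbb E\operatorname{tr}(MM^\top)^{p/2}$ is a weighted sum of contractions of $p$ copies of $T$, whose matrix legs form a cycle.

Order the copies along this cycle. For $1<l<p$, the set $S_l$ contains exactly one matrix leg, so it splits $A$. Lemmas 4.2 and 4.4 give
$$\mathbb E\|M\|_{\rm op}^p\le(ep)^{jp/2}\delta^{p-2}.$$
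The trace bound on $J$ then yields
$$\langle J_j,T\rangle=\mathbb E\langle J(W),M\rangle\le\beta\,(ep)^{j/2}\delta^{1-2/p}.$$
There are $2^j$ such sets $A$, so
$$\sum_{A\ni1,2}\|P_AJ_j\|^2\le\frac{(2ep)^j\beta^2}{D^{1-2/p}}.\tag{8}$$

### 5.2 Matrix Legs in Different Components

Suppose $2\notin A$ and $|A|=i+1$. View $P_AJ_j$ as a matrix with rows indexed by $A$. It is symmetric in the Hermite legs on each side, because $P_A$ commutes with those permutations. Its rank is therefore at most $\min\{a_i,a_{j-i}\}$.

If it is nonzero, its top singular value is $\langle J_j,x\otimes y\rangle$ for unit tensors $x\in\mathrm{Conn}(A)$ and $y\in\mathrm{Inv}(\mathcal I\setminus A)$, each symmetric in its Hermite legs. By (H3),
$$\binom ji^{1/2}\langle J_j,x\otimes y\rangle=\mathbb E\big[x[W]^\top J(W)\,y[W]\big]-\sum_{l\ge1}\omega_l\langle J_{j-2l},x\otimes_ly\rangle.$$
The first term has absolute value at most one, since $0\preceq J\preceq I$.

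For $l\ge1$, the contracted legs of $x$ split $A$, because they omit leg $1$. Lemma 4.2 gives $\|x\otimes_ly\|\le\delta$. Also, $\|J_{j-2l}\|^2\le\mathbb E\operatorname{tr}J^2\le\beta$. So the sum has absolute value at most $j2^j\sqrt\beta\,\delta\le1$.

It follows that $\|P_AJ_j\|^2\le4\min\{a_i,a_{j-i}\}/\binom ji$. There are $\binom ji$ sets of this size, and hence
$$\sum_{A\ni1,\ A\not\ni2}\|P_AJ_j\|^2\le8\sum_{i\le j/2}a_i.\tag{9}$$
Lemma 4.3, (8) and (9) prove the proposition. ∎

## 6 From Independence to Failure of Matching

We prove Theorem 1.1(a). Fix $s\ge2$, take $i_1,\dots,i_s$ as in Theorem 2.3, and put
$$U=(f(X,i_l))_{l\le s},\qquad V=(f'(Y,\pi(i_l)))_{l\le s}.$$
These determine an $s\times s$ matrix of scores. Let $\mathcal A_1$ be the event that its $(1,1)$ entry wins the first row. Let $\mathcal A_2$ be the event that its optimal assignment is the identity.

Under the product law, $V$ is exchangeable and independent of $U$. The two events then have probabilities $1/s$ and $1/s!$. We claim that, under the true law,
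$$\mathbb P(\mathcal A_1)\le1/s+o(1),\qquad\mathbb P(\mathcal A_2)\le1/s!+o(1).\tag{10}$$

Let $\varphi$ be the fraction of correct matches. For nearest neighbors, $\mathbb E\varphi\le\mathbb P(\mathcal A_1)$. If linear assignment matches all $s$ sampled points correctly, then no rearrangement among them improves it, so $\mathcal A_2$ holds. Hence $(\mathbb E\varphi)^s\le\mathbb E\varphi^s\le\mathbb P(\mathcal A_2)+o(1)$. Since $s$ is arbitrary, (10) gives $\mathbb E\varphi\to0$ in both cases.

For binary schemes, (10) is immediate from Theorem 2.3 with $\varepsilon/2$ in place of $\varepsilon$. For real schemes, we use Clarkson's random sampling method [Cla88], in a two-sided form similar to [FPS16]. We include the proof to track the dimension. Signs take values in $\{-1,0,1\}$.

**Lemma 6.1.** *Let $u,v$ be independent random vectors in $\mathbb R^m$, and let $0<\theta<1/2$. There are two Borel partitions of $\mathbb R^m$, each with $(m/\theta)^{O(m)}$ cells, with the following property. With probability at least $1-2\theta$, the sign of the inner product is constant on $\mathrm{cell}(u)\times\mathrm{cell}(v)$.*

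*Proof.* Say that $y$ *crosses* a list of vectors if it has positive inner product with one member and negative inner product with another. Given a law $\nu$, we first construct $(m/\theta)^{O(m)}$ lists of $m+1$ vectors such that:

1. every vector is a combination, with strictly positive coefficients, of the members of some list;
2. each list is crossed by $y\sim\nu$ with probability at most $\theta$.

Sample $y_1,\dots,y_R$ from $\nu$, where $R=\lceil(Cm/\theta)^3\rceil$, and put $R'=R+2m$. The hyperplanes $y_l^\perp$ and the facets of $[-1,1]^m$ divide this cube into at most $(2R'+1)^m$ relatively open faces. Choose one vertex of each face.

Given a point of a face $F_0$ of positive dimension, follow the ray from the chosen vertex through that point until it reaches a lower-dimensional face. Repeat until a vertex is reached. This expresses the point as a strictly positive combination of the chosen vertices along a chain of faces. Use these vertices as a list, padded by repetition. Property 1 follows by scaling.

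Each chain extends to a complete flag below $F_0$, and each step of a flag is specified by one hyperplane. So there are at most $(2R'+1)^m(2R')^m$ lists.

No sample crosses a list, since the list lies in the closure of one face. Each list is determined by at most $m(m+1)$ hyperplanes. A union bound over these choices shows that property 2 fails with probability at most
$$(R')^{m(m+1)}(1-\theta)^{R-m(m+1)}<1$$
when $C$ is a large constant. Thus the lists exist. Assigning each vector to the first list that generates it defines a partition.

Build the partition for $u$ from the law of $v$. Build the partition for $v$ from the law of a uniform member of the list of $u$, with error $\theta/(m+1)$. With probability at least $1-2\theta$, the vector $v$ does not cross the list of $u$, and no member of that list crosses the list of $v$.

On this event, every $v'\in\mathrm{cell}(v)$ has the same signs as $v$ on the list of $u$. No two of these signs are opposite, so they determine the sign of $\langle u',v'\rangle$ for every $u'\in\mathrm{cell}(u)$. ∎

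For a real scheme, $\mathcal A_1$ and $\mathcal A_2$ depend on the tie-breakers and on at most $s+s!$ signs of the form $\operatorname{sign}\langle U,C_lV\rangle$, with fixed matrices $C_l$. Put $B=\min\{L,\sqrt N\}$. Apply Lemma 6.1 to each pair $(U,C_lV)$ under the product law, with $\theta=1/\log B$.

Let $\widetilde U,\widetilde V$ record the resulting cells. They use $O_s(b\log B)\le B^{1-\varepsilon/2}$ bits, so $\mathrm{dep}(\widetilde U,\widetilde V)\to0$ by Theorem 2.3.

The event that the cells determine all the signs depends only on $(\widetilde U,\widetilde V)$. It has probability $1-o(1)$ under the product law, and hence under the true law. The two laws of the sign vector are therefore within $o(1)$ in total variation. This proves (10) and Theorem 1.1(a). ∎

## 7 Short Signatures via Multigraph Counts

We prove Proposition 2.5. Take $G=A_n\times SO(d)$, $D=\min\{n-1,d\}$ and $E=\mathbb R^{n\times d}$.

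### 7.1 The Construction

**Lemma 7.1.** *If $2K<D$, then $\mathbb R^d\otimes\mathrm{Sym}^{2K-1}E$ contains $\mathsf c_{K-1}$ orthonormal connected tensors.*

*Proof.* Use the diagrams of Section 3.3 with $s=0$, where leg $1$ now belongs to no block and is read as a pendant vertex. Their tensors form a basis of the invariants. Indeed, the row factors are triangularly related to the orbit indicators, and the column factors are separated by giving each matched pair its own column.

By (7), every invariant orthogonal to the connected tensors is a combination of disconnected diagrams. Projection onto the connected tensors is therefore injective on the span of connected diagrams. It also commutes with permutations of the Hermite legs.

For each connected multigraph with $K-1$ edges, attach a pendant edge ending in leg $1$, and symmetrize the other legs. The resulting tensors involve disjoint sets of diagrams, so they are linearly independent. Project and orthonormalize them. ∎

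Choose $m$ of these tensors, $F_1,\dots,F_m$. Let $F(X)$ be the $d\times m$ matrix with columns $F_a[X]$. For $S\subseteq[n]$, let $F^S(X)$ be its average when the rows in $S$ are resampled. Define
$$f(X,i)=F^{\{i\}}(X)^\top X_i,\qquad f'(Y,j)=F^{\{j\}}(Y)^\top Y_j.$$
These are orthogonalized rooted multigraph counts. They commute with relabeling and are unchanged by rotation, so we may assume $\pi=\mathrm{id}$ and $Q=I$.

**Lemma 7.2.** *For $t$-correlated $W,W'$ with $t\in[0,1]$, the variable $\langle F_a[W],F_c[W']\rangle$ has mean $t^{2K-1}\mathbf 1_{a=c}$ and variance at most $(4e)^{4K}/D$.*

*Proof.* The mean follows from (H1). Expand the second moment by (H2). The pairings that do not link the two copies of the inner product sum to the squared mean.

For any other pairing, order the four tensors so that a link joins the second and third, while their first legs join the first to the second and the third to the fourth. Both middle tensors are then split. Lemmas 4.2 and 4.4 bound the contraction by $\delta^2$. ∎

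### 7.2 Separation of the Scores

Put $\mu=m\rho^{2K}$. The hypotheses give
$$\mu\ge\sqrt m\,\log^{3/2}n,\qquad\mu\ge mN^{-1/2+\varepsilon/2}.\tag{11}$$
We show that, with probability $1-o(1)$, every score equals $\mu\mathbf 1_{i=j}+o(\mu)$.

**The full matrix.** Let $M=F(X)F(Y)^\top$. Since $K=o(\log N)$, Lemma 7.2 gives
$$\rho\operatorname{tr}M=\mu+O_{\mathbb P}(mN^{-1/2+o(1)})$$
and
$$\mathbb E\|M\|^2\le\mathbb E\|F(X)^\top F(X)\|^2\le m+m^2N^{-1+o(1)}\le2m.$$
By (11), $\rho\operatorname{tr}M=\mu+o_{\mathbb P}(\mu)$ and $\|M\|=o_{\mathbb P}(\mu/\log n)$.

**Removing two rows.** Put $S=\{i,j\}$ and $M^S=F^S(X)F^S(Y)^\top$. A Hermite monomial of $F_a[X]$ involves fewer than $2K$ rows. By symmetry, those involving a given row have total squared weight at most $2K/n$. Writing $F_a^S$ for the $a$th column of $F^S$, we conclude that:

- $F_a[X]-F_a^S(X)$ and $\langle F_a^{\{i\}}(X)-F_a^S(X),X_i\rangle$ have $L^2$ norm at most $2\sqrt{K/n}$;
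- $F_a[X]$ and $\langle F_a^S(X),X_i\rangle$ have $L^2$ norm at most one.

These are polynomials of degree at most $2K$. Hypercontractivity [Jan97, Chapter 5] bounds their $L^q$ norms by $q^K$ times their $L^2$ norms. With $q=40/\varepsilon$, each exceeds $n^{\varepsilon/8}$ times its stated bound with probability at most $n^{-4}$. The same holds for $Y$.

A union bound over $i,j,a$ shows that, with probability $1-o(1)$, for all pairs,
$$|\mathrm{score}_{ij}-X_i^\top M^SY_j|+\|M^S-M\|_*=O\big(mn^{\varepsilon/4}\sqrt{K/n}\big)=o(\mu/\log n).$$
Here $\|\cdot\|_*$ is the nuclear norm. The estimates for $\operatorname{tr}M$ and $\|M\|$ therefore hold for all $M^S$ at once.

**Conditional concentration.** As in [HJLL26], we finish by treating the score as a bilinear form. Given the rows outside $S$, the variable $X_i^\top M^SY_j$ is a quadratic Gaussian polynomial. Its mean is $\rho\operatorname{tr}(M^S)\mathbf 1_{i=j}$, and its variance is at most $2\|M^S\|^2$. By hypercontractivity with $q=\log n$, it lies within $C\|M^S\|\log n$ of its mean with probability at least $1-n^{-3}$.

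A union bound proves the claimed separation, so both decoders return $\pi$.

On the same event, every signature coordinate is $O(n^{\varepsilon/8})$. Clip the coordinates to $[-n,n]$ and round them to multiples of $1/n$. This changes the scores by $o(\mu)$ and uses $O(m\log n)$ bits. Proposition 2.5 follows. ∎

### 7.3 Proof of Theorem 1.1(b)

Take $K=1+\lceil(1+\varepsilon/2)K_*\rceil$ and $m=\lceil\rho^{-4K}\log^3n\rceil$. The assumption on $\rho$ gives $K_*/\log\log n\to\infty$. By (2),
$$\mathsf c_{K-1}\rho^{4K}=\rho^4(1+\varepsilon/2+o(1))^{K-1}\ge2\log^3n,$$
so $m\le\mathsf c_{K-1}$.

Both $m$ and $m\log n$ equal $L^{1+\varepsilon/2+o(1)}$. Since $L\le N^{1-\varepsilon}$, we have $m\le N^{1-\varepsilon/2}$ and $K=O(\log N/\log(1/\rho))=o(\log N)$. Apply Proposition 2.5. ∎

## 8 Limits of Long Signatures via Low-Degree Analysis

### 8.1 Proof of Lemma 2.2

**Upper bound.** A connected multigraph with $v$ vertices consists of a spanning tree, of which there are at most $4^v$ shapes, and $x=K-v+1$ further edges. With $R=\binom{v+1}2+K$, the number of choices is at most
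$$4^vR^x/x!\le4^ve^K(R/K)^x.$$
If $v\le K/\log^2K$, the $K$th root of this bound is $O(K/\log^4K)$. Otherwise, write $v=yK/\log K$. Then $R/K=(1+o(1))v^2/(2K)=K^{1+o(1)}$. Uniformly in $y$, the $K$th root is at most
$$(1+o(1))\frac{eK}{2\log^2K}\,y^2e^{-(1-o(1))y}\le(1+o(1))\frac{2K}{e\log^2K}.$$
Summing over $v\le K+1$ bounds $\mathsf c_K$. There are $e^{O(\sqrt K)}$ integer partitions of $K$, so $\mathsf m_K\le e^{O(\sqrt K)}\max_{k\le K}\mathsf c_k^{K/k}$ obeys the same bound.

**Lower bound.** Let $v=\lfloor2K/\log K\rfloor$, and add $x=K-v+1$ distinct new edges to the path $1,\dots,v$. The number of choices is
$$\binom{\binom{v-1}2}{x}=\Big((1+o(1))\frac{2eK}{\log^2K}\Big)^{x}=\Big((1+o(1))\frac{2K}{e\log^2K}\Big)^K.$$
An isomorphism class occurs at most once for each of its directed Hamiltonian paths. There are at most $2\binom K{v-1}=e^{o(K)}$ of these. ∎

### 8.2 Proof of Proposition 2.6

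Use the symmetrization of Section 3.3 with $s=1$, and average $f$ and $f'$ over its randomness. This preserves both means and does not increase the null variance. So we may take $f$ and $f'$ to be invariant functions of $X^0$ and $Y^0$.

Their odd Hermite coefficients vanish. In degree $2K$, each coordinate has its coefficient in the space of symmetric $(S_{n-1}\times O(d))$-invariants. Counting diagrams bounds the dimension of this space by $(2K+1)\mathsf m_K$, for all $n$ and $d$.

Let $H_K$ be the sum, over the $b$ coordinates, of the outer products of the degree-$2K$ coefficients of $f$ and $f'$. Its rank is at most $\min\{b,(2K+1)\mathsf m_K\}$. By (H1) and orthogonality,
$$\mathbb Eh-\mathbb E_0h=\sum_{K\ge1}\rho^{2K}\operatorname{tr}H_K,\qquad\mathrm{Var}_0h\ge\sum_{K\ge1}\|H_K\|^2.$$
Cauchy–Schwarz gives
$$(\mathbb Eh-\mathbb E_0h)^2\le\mathrm{Var}_0h\cdot\sum_{K\ge1}\rho^{4K}\min\{b,(2K+1)\mathsf m_K\}.$$
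The terms with $K\le(1-\varepsilon/2)K_*$ sum to $o(1)$ by (3). The others sum to at most $2bL^{-1+\varepsilon/2}=o(1)$. ∎
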